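# Assignment under Ordinal Scales: How Close to Optimal Can a Meaningful Solution Be?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Items with desirable values in a metric space are to be assigned to distinct slots from a finite set, and the penalty is the sum of the distances weighted by priorities. If the priorities are measured on an ordinal scale, a meaningful optimal solution need not exist. We show that there is always one assignment which is within a factor $3+2\sqrt2$ of optimal under every admissible rescaling of the priorities, and that no smaller constant works for all metric spaces. For ultrametrics the best constant is 4. We find the best constant for a one-parameter family of distances containing both cases, with and without randomization. For scheduling items on distinct integer dates with absolute deviation penalties, we show that the best constant is greater than 4 and at most $3+2\sqrt2$, while the error of the greedy algorithm is unbounded.

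**Keywords**: Measurement Theory, Assignment, Scheduling, Greedy Algorithms

# 1 Introduction

Suppose that $n$ shipments must arrive on $n$ different days. Shipment $i$ is wanted on day $a_i$ and has priority $w_i$, and delivering it on day $x_i$ costs $w_i|x_i-a_i|$. Problems of this kind were studied by Mahadev, Pekeč and Roberts [8]. Often the priorities only record a ranking, so any increasing transformation of them describes the situation equally well. The priorities are then measured on an **ordinal scale**. A conclusion is **meaningful** if such transformations do not affect its truth (see Roberts [12]).

Pekeč [9] considers variables which take values in metric spaces and are penalized for their distance from desirable values. He shows that, for ordinal priorities and suitable penalties, a meaningful optimal solution has to be greedy. When no greedy solution stays optimal under all rescalings, the request for an optimal solution is meaningless. This already happens for four shipments.

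We ask how much can be saved in that case. What is the smallest $\alpha$ for which some assignment is always within a factor $\alpha$ of optimal, whichever acceptable priorities are used? It is not obvious that $\alpha$ can be independent of $n$, and the greedy algorithm gives no such bound. We find the following exact values.

| Distances | One assignment | Random assignment |
|---|---|---|
| metrics | $3+2\sqrt2=5.828\ldots$ | $3.591\ldots$ |
| ultrametrics | $4$ | $e$ |
| $\gamma$-distances (Section 2) | $(1+\sqrt{1+\gamma})^2$ | the root $\rho\ge e$ of $\rho\ln\rho=\rho+\gamma$ |

For the shipment problem itself we prove that the best constant lies in $(4,\,3+2\sqrt2]$, but we do not determine it.

The closest earlier results concern online metric matching. Treating the items in order of priority with an online algorithm gives a guarantee of the kind we want. Kalyanasundaram and Pruhs [5] and Khuller, Mitchell and Vazirani [6] obtained the factor $2n-1$, which is optimal for deterministic online algorithms. The greedy algorithm has factor $2^n-1$ [5]. On the line a logarithmic factor is possible [11], but no online algorithm achieves a constant, even with randomization [10]. In our problem all items are known in advance and only the weights are uncertain. To our knowledge, the best factor in this setting has not been studied.

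Two of our tools are borrowed. Nested optimal matchings, and the rerouting along alternating paths for metrics, come from [5, 6]. Geometrically growing thresholds, and the recurrences used to prove them optimal, are standard in online bidding and incremental approximation [3, 7]. The constants $4$ and $e$ arise in that way in [3], $3+2\sqrt2$ in [2], and $3.591\ldots$ in [4]. Our contribution is to show that these bounds hold and are exact for the assignment problem, for every $\gamma$. The lower bound on the line needs a different construction.

Section 2 formulates the problem. Section 3 proves the results in the table, and Section 4 treats scheduling.

# 2 Formulation of the Problem

A **distance** on a set $X$ is a function $d:X\times X\to[0,\infty)$ with $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$. It need not be symmetric. For $\gamma\ge0$ we call $d$ a **$\gamma$-distance** if

$$d(x,y)\le d(x,z)\ \Longrightarrow\ d(y,z)\le d(x,z)+\gamma\, d(x,y). \tag{1}$$

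Thus $\gamma$ measures the price of having first gone to the nearer point $y$ when $z$ turns out to be needed.

**Example:** Every metric is a 1-distance, and every ultrametric is a 0-distance. If $d$ is a metric and $0<\theta\le1$, then $d^\theta$ is a $(2^\theta-1)$-distance. Indeed, $(u^{1/\theta}+v^{1/\theta})^\theta\le v+(2^\theta-1)u$ for $0\le u\le v$, because the left side is convex in $u$.

**Example:** If a distance satisfies $d(y,x)\le K d(x,y)$ for all $x,y$, then it is a $K$-distance by the triangle inequality. This covers dates when a day of earliness costs 1 and a day of tardiness costs $K\ge1$.

An **instance** consists of $n$ items with **desirable values** $a_i\in X$ and **priorities** $w_1\ge\cdots\ge w_n>0$, and a finite set $S\subset X$ of at least $n$ **slots**. An **assignment** is a vector $\mathbf x\in S^n$ with distinct coordinates. Its penalty is

$$P(\mathbf x;\mathbf w)=\sum_{i=1}^n w_i\,d(a_i,x_i).$$

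We say that $\mathbf x$ is a **meaningful $\alpha$-approximation** if

$$P(\mathbf x;f(\mathbf w))\le\alpha\,P(\mathbf y;f(\mathbf w)) \tag{2}$$

for every assignment $\mathbf y$ and every strictly increasing $f:(0,\infty)\to(0,\infty)$, applied coordinatewise. For $\alpha=1$ these are the meaningful optimal solutions of [9]. A **lottery** is a probability distribution on assignments. It is a meaningful $\alpha$-approximation if (2) holds with the expected penalty on the left.

Put

$$C_k(\mathbf x)=\sum_{i\le k}d(a_i,x_i),\qquad t_k=\min_{\mathbf y}C_k(\mathbf y).$$

Then $t_k$ is the least cost of assigning the first $k$ items alone, and $0=t_0\le t_1\le\cdots\le t_n$. The usual summation by parts removes the priorities from the problem.

**Proposition 1** *If $C_k(\mathbf x)\le\alpha t_k$ for all $k$, then $\mathbf x$ is a meaningful $\alpha$-approximation. The converse holds if the priorities are distinct. Both statements hold for lotteries, with $C_k$ replaced by its expectation.*

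**Proof:** Let $\mathbf v=f(\mathbf w)$ and $v_{n+1}=0$. Then $P(\mathbf x;\mathbf v)=\sum_k(v_k-v_{k+1})C_k(\mathbf x)$. The coefficients are nonnegative and $t_k\le C_k(\mathbf y)$ for every $\mathbf y$, which gives the first statement.

If the priorities are distinct, $\mathbf v$ can be any strictly decreasing positive vector. Fix $\mathbf y$ with $C_k(\mathbf y)=t_k$, and let $\mathbf v$ tend in (2) to the vector of $k$ ones followed by zeros. This gives the converse. The same argument applies to expectations. ∎

The **greedy algorithm** takes the items in order and gives each a nearest unused slot.

**Example:** Let the slots be the integers between $-n$ and $n$, where $n\ge4$. Let the desirable values, in order of strictly decreasing priority, be $-1,0,0,1,2,\ldots,n-3$. The only greedy solution is $(-1,0,1,2,\ldots,n-2)$, and it has $C_n=n-2$. Sending the third item to $-2$ and all others to their desirable values costs 2. So the greedy solution is not a meaningful $\alpha$-approximation for any $\alpha<(n-2)/2$.

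# 3 Optimization

We begin with a fact from [5, 6], whose proof is short enough to include.

**Lemma 2** *There are minimum cost assignments $M_k$ of the first $k$ items whose sets of slots satisfy $\emptyset=S_0\subset S_1\subset\cdots\subset S_n$.*

**Proof:** Given $M_{k-1}$, let $M$ be any optimal assignment of the first $k$ items. View both as matchings between items and slots. Their symmetric difference contains a path from item $k$ to a slot outside $S_{k-1}$. On every other component the two matchings cover the same items and can be exchanged, so by optimality they have equal cost there. Changing $M_{k-1}$ along the path alone therefore gives an optimal $M_k$, and $S_k\supset S_{k-1}$. ∎

The next lemma bounds the cost of adding items without moving the earlier ones.

**Lemma 3** *Let $d$ be a $\gamma$-distance and $k<l$. The items $k+1,\ldots,l$ can be assigned to the slots of $S_l\setminus S_k$ at total cost at most $t_l+\gamma t_k$.*

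**Proof:** Start at an item $i_0$ with $k<i_0\le l$, and follow edges of $M_l$ and $M_k$ alternately. This gives a path

$$i_0,\ s_1,\ i_1,\ s_2,\ \ldots,\ s_m,\ i_m,\ s_{m+1}=z,$$

where $M_l$ sends $i_{h-1}$ to $s_h$, $M_k$ sends $i_h$ to $s_h$, and $z\in S_l\setminus S_k$. Paths from different starting items are disjoint. Assign $i_0$ to $z$.

Let $1\le h\le m$. Since $M_k$ is optimal and does not use $z$, we have $d(a_{i_h},s_h)\le d(a_{i_h},z)$. The triangle inequality and (1) give

$$\begin{aligned}d(a_{i_{h-1}},z)&\le d(a_{i_{h-1}},s_h)+d(s_h,z)\\&\le d(a_{i_{h-1}},s_h)+\gamma\,d(a_{i_h},s_h)+d(a_{i_h},z).\end{aligned}$$

Iterating, $d(a_{i_0},z)$ is at most the cost of the $M_l$-edges of the path plus $\gamma$ times the cost of its $M_k$-edges. Now sum over the paths. ∎

**Block Algorithm** (with parameters $b>1$ and $\theta>0$)**:**

1. Compute the $M_k$ and $t_k$.
2. Let $k_*$ be the largest $k$ with $t_k=0$. Assign the first $k_*$ items by $M_{k_*}$.
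3. For each integer $j$, let $k_j$ be the largest $k$ with $t_k\le\theta b^j$.
4. Whenever $k_{j-1}<k_j$, assign the items $k_{j-1}+1,\ldots,k_j$ to $S_{k_j}\setminus S_{k_{j-1}}$ as in Lemma 3.

There are at most $n$ nonempty blocks, and they use disjoint sets of slots. Step 1 takes $n$ shortest augmenting path computations. Only the order of the priorities is used, and ties may be broken arbitrarily.

Define $\alpha(\gamma)=(1+\sqrt{1+\gamma})^2$, and let $\rho(\gamma)$ be the root $\rho\ge e$ of $\rho\ln\rho=\rho+\gamma$.

**Theorem 4** *Every instance with a $\gamma$-distance has an assignment which is a meaningful $\alpha(\gamma)$-approximation, and a lottery which is a meaningful $\rho(\gamma)$-approximation.*

**Proof:** Let $\mathbf x$ be produced by the Block Algorithm. If $t_k=0$, then $C_k(\mathbf x)=0$. Otherwise let $j$ be least with $\theta b^j\ge t_k$. Then $k\le k_j$, and Lemma 3 gives

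$$C_k(\mathbf x)\le\sum_{i\le j}\theta\,(b^i+\gamma b^{i-1})=\theta b^j\,\frac{b+\gamma}{b-1}. \tag{3}$$

For $b=1+\sqrt{1+\gamma}$ the last fraction equals $b$. Since $\theta b^j<bt_k$, we get $C_k(\mathbf x)\le b^2t_k=\alpha(\gamma)t_k$.

For the lottery take $b=\rho(\gamma)$ and $\theta=b^U$, with $U$ uniform on $[0,1)$. Then $\theta b^j/t_k$ is distributed as $b^U$, whose mean is $(b-1)/\ln b$. By (3), the expectation of $C_k$ is at most $t_k(b+\gamma)/\ln b=\rho(\gamma)t_k$. Proposition 1 finishes the proof. ∎

Our lower bounds use instances with distinct priorities and two kinds of items: one or two **travellers**, and **claimants** whose desirable values are distinct slots. At **stage** $k$ we look only at the first $k$ items. A slot is **claimed** at that stage if a claimant among these items desires it.

Fix an assignment. The **route** of a traveller starts at its desirable value and goes to its assigned slot. Whenever the route reaches a claimed slot, it continues to the slot assigned to the claimant of that slot. It stops at the first unclaimed slot, which we call the traveller's **position**. Its length is the sum of the distances of its steps.

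**Lemma 5** *At every stage $k$, the routes of the travellers among the first $k$ items are finite and have no slot in common after their starting points. Their total length is at most $C_k$. From one stage to the next a route can only be extended, and this happens only when its position becomes claimed.*

**Proof:** Each slot is assigned to at most one item, so a slot on a route determines the preceding step. Tracing backwards shows that no slot is entered twice, by one route or by two. Each step is the term $d(a_i,x_i)$ of a different item $i\le k$. The last statement follows from the definition. ∎

To bound $t_k$ from above in these instances, we give each claimant its desirable value and send the travellers to unclaimed slots.

**Theorem 6** *Let $\gamma\ge0$. For every $\alpha<\alpha(\gamma)$ there is an instance with a $\gamma$-distance in which no assignment is a meaningful $\alpha$-approximation. For every $\alpha<\rho(\gamma)$ there is such an instance in which no lottery is one. The distance can be taken to be a metric if $\gamma\le1$, and an ultrametric if $\gamma=0$.*

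**Proof:** Fix $\epsilon>0$ and an integer $m$. Let $X=\{s_0,\ldots,s_m\}$, $r_0=0$, and $r_j=e^{\epsilon j}$ for $j\ge1$. For $i<j$ put

$$d(s_i,s_j)=r_j+\gamma r_i.$$

If $\gamma\le1$, extend $d$ symmetrically. For $i<j<l$ we have

$$d(s_i,s_j)\le d(s_i,s_l)\le d(s_j,s_l)\le d(s_i,s_l)+\gamma\,d(s_i,s_j).$$

This gives both (1) and the triangle inequality, and for $\gamma=0$ the ultrametric inequality.

If $\gamma>1$, use the same formula for all $i\ne j$. This is the shortest path distance in a star whose edges cost $r_j$ outwards and $\gamma r_j$ inwards. It satisfies $d(y,x)\le\gamma d(x,y)$, so it is a $\gamma$-distance.

The slots are $s_1,\ldots,s_m$. The first item is a traveller desiring $s_0$. It is followed by claimants of $s_1,\ldots,s_{m-1}$, in this order. Sending the traveller to $s_k$ shows that $t_k\le r_k$.

Fix an assignment. The successive positions of the traveller have indices $j_1<\cdots<j_q=m$. Put $j_0=0$, $R_h=r_{j_h}$ and $\Sigma_h=R_1+\cdots+R_h$, so that $R_0=\Sigma_0=0$. By Lemma 5 and the triangle inequality,

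$$C_k\ \ge\sum_{h:\ j_{h-1}<k}(R_h+\gamma R_{h-1}). \tag{4}$$

*Assignments.* We may assume $1\le\alpha<\alpha(\gamma)$. Choose $\epsilon$ so that $\beta=\alpha e^\epsilon<\alpha(\gamma)$, and suppose that $C_k\le\alpha t_k$ for all $k$. Taking $k=1$ in (4) gives $R_1\le\beta$. Taking $k=j_h+1$ gives

$$\Sigma_{h+1}+\gamma\Sigma_h\le\beta R_h=\beta(\Sigma_h-\Sigma_{h-1})\qquad(1\le h<q). \tag{5}$$

Let $u_h=\Sigma_{h+1}/\Sigma_h>1$ and $\delta=1+\gamma-(\sqrt\beta-1)^2>0$. By (5), $u_1\le\beta$. For $h\ge2$, (5) and the inequality $u+\beta/u\ge2\sqrt\beta$ give

$$u_h\le\beta-\gamma-\frac{\beta}{u_{h-1}}\le u_{h-1}-\delta.$$

Hence $q\le2+\beta/\delta$. Also $R_{h+1}\le\beta R_h$ by (5), so $e^{\epsilon m}=R_q\le\beta^{2+\beta/\delta}$. This is false for large $m$.

*Lotteries.* Write $\rho=\rho(\gamma)$. Concavity of the logarithm gives $z+\gamma\ge\rho\ln z$ for all $z>0$. Put $W_j=e^{-\epsilon j}$ for $0\le j<m$, put $W_m=0$, and let $\lambda_k=W_{k-1}-W_k>0$. By (4), every assignment satisfies

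$$\sum_k\lambda_kC_k\ \ge\ R_1+\sum_{h=2}^q\Big(\frac{R_h}{R_{h-1}}+\gamma\Big)\ \ge\ \rho\ln R_q-\gamma\ =\ \rho\epsilon m-\gamma.$$

On the other hand,

$$\sum_k\lambda_kt_k\le(m-1)(e^\epsilon-1)+e^\epsilon.$$

By Proposition 1, a lottery can be a meaningful $\alpha$-approximation only if $\alpha$ is at least the quotient of these two bounds. The quotient tends to $\rho$ when $m\to\infty$ and then $\epsilon\to0$. ∎

**Corollary 7** *The least $\alpha$ for which every metric instance has a meaningful $\alpha$-approximation is $3+2\sqrt2$ for assignments and $\rho(1)=3.591\ldots$ for lotteries. For ultrametric instances the values are $4$ and $e$.*

**Proof:** Apply Theorems 4 and 6 with $\gamma=1$ and $\gamma=0$. ∎

# 4 Scheduling

We return to the shipments. Now $X$ is the set of integers, and every date is a slot. A day of earliness costs 1 and a day of tardiness costs $K\ge1$. Dates more than $n$ days outside the range of the desirable values are never needed for an optimum, so Theorem 4 applies. Let $\alpha_K$ be the infimum of the $\alpha$ for which every such instance has a schedule that is a meaningful $\alpha$-approximation.

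For lower bounds we may restrict the slots to any finite set $S$. Take a long interval containing $S$, and add, with the highest priorities, one item desiring each of its dates outside $S$. For these items $t_k=0$, so by Proposition 1 any meaningful $\alpha$-approximation gives them their desirable values. If the interval is long enough, a date beyond it costs more than $\alpha t_n$ and cannot be used. The added items do not increase the $t_k$ of the original ones. After a shift, all dates in the interval are positive, as in [9].

**Corollary 8** *For every $K\ge1$,*

$$K+2\ \le\ \alpha_K\ \le\ K+2+2\sqrt{K+1}.$$

**Proof:** The upper bound is Theorem 4 with $\gamma=K$.

For the lower bound, let $R$ be a large integer and $L=\lceil KR\rceil$. The slots are $R$ and $-1,\ldots,-(L-1)$. A traveller desiring 0 is followed by claimants of the negative slots, in this order. Then $t_k\le k$ for $1\le k\le L$.

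Given a meaningful $\alpha$-approximation, let $k$ be the first stage at which the traveller's position is $R$. The route comes to $R$ from $-(k-1)$, so Lemma 5 gives

$$(K+1)(k-1)+KR\le\alpha k.$$

Thus $k\ge KR/\alpha$. Since $KR\ge k-1$, we also have $(K+2)(k-1)\le\alpha k$. Letting $R\to\infty$ gives $\alpha\ge K+2$. ∎

So $\alpha_K/K\to1$ as $K\to\infty$. For absolute deviations ($K=1$) we can prove more. The idea is to make two travellers spend almost all of the permitted cost separately, and then let them compete for one date.

For integers $N\ge4$ and $m\ge3$, put $T_i=N\,i\,3^i$. An **$(N,m)$-ladder** with center $c$ is a union of **stretches**, numbered $2,\ldots,m$. Stretch $i$ consists of the integers on one side of $c$ whose distance from $c$ lies in $[T_{i-1},T_i)$. The side alternates with $i$. The side of stretch $m$ is the **back**, and the other side is the **front**. The **size** of the ladder is $T_m$, and its **exit** is the point in front at distance $T_m$ from $c$.

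The **items of the ladder** are a traveller desiring $c$, followed immediately by claimants of all points of the ladder in order of distance from $c$. For $T_1\le r\le T_m$, **level** $r$ is the stage at which this traveller and the claimants at distance less than $r$ have been listed.

**Lemma 9** *Let $K=1$. Suppose that an instance contains the slots and items of an $(N,m)$-ladder with exit $g$. Suppose that every other slot is in front at distance at least $T_m$ from the center, or at the back at distance at least $T_{m+1}$. Fix an assignment in which the route of the ladder's traveller has length at most $4r+N$ at every level $r$. Then, at level $T_m$ and at all later stages, this route has length at least*

$$(4-6/m)\,T_m+|p-g|,$$

*where $p$ is its position.*

**Proof:** Call the length of the route minus the distance of its position from $c$ its **excess**. The excess is nonnegative and never decreases. It grows by at least $2y$ when the position moves from distance $y$ on one side of $c$ to the other side.

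Put $H_i=N(i-3)3^i+2N$. Direct calculation gives

$$H_i+T_{i+1}=4T_i+2N,\qquad 2H_i+T_i=H_{i+1}+2N. \tag{6}$$

Regard the slots in front at distance at least $T_m$ as stretch $m+1$. We claim that, for $i=2,\ldots,m+1$, the position enters stretch $i$ with excess at least $H_i$.

At level $T_1=3N$ the length is at most $13N<T_2$. So the position is in stretch 2, and $H_2<0$ proves the claim for $i=2$.

Assume the claim for some $i\le m$. Let the last position in stretch $i$ be at distance $y$ from $c$, and let $z$ be the next position. It is taken at level $y+1\le T_i$, so the length is then at most $4T_i+N$. The excess is at least $H_i$, so (6) gives $|z-c|<T_{i+1}$. Hence $z$ lies in stretch $i+1$, on the other side of $c$. The new excess is at least $H_i+2y$, and $|z-c|\ge T_i$. Therefore

$$H_i+2y+T_i\le4(y+1)+N\le4y+2N.$$

It follows that $2y\ge H_i+T_i-2N$. By (6), the new excess is at least $H_{i+1}$. This proves the claim.

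At level $T_m$ the position $z$ is thus in stretch $m+1$, and the excess is at least $H_{m+1}\ge(3-6/m)T_m$. Since $|z-c|=T_m+|z-g|$, the bound holds at this level. The triangle inequality extends it to later stages. ∎

**Theorem 10** *There is a scheduling instance with penalty $\sum_i w_i|x_i-a_i|$ in which no schedule is a meaningful 4-approximation. Consequently*

$$4<\alpha_1\le3+2\sqrt2.$$

**Proof:** Put $M=162\cdot3^9$, $N=24\cdot3^M$ and $B=3^{11}N$. A $(4,M)$-ladder has size $4M3^M=3B$, and an $(N,9)$-ladder has size $B$. Note that $(6/M)\cdot3B=N$.

The slots are:

- a $(4,M)$-ladder with center $0$ and exit $3B$;
- an $(N,9)$-ladder with center $c=4B+1$ and exit $3B+1$;
- the dates $-12B$, $3B$ and $3B+1$;
- the dates $c+y$ with $4B\le y<10B$.

The fronts of the ladders face each other, and both ladders satisfy the condition on other slots in Lemma 9.

In order of priority, we list the items of the first ladder, the items of the second ladder, a claimant of $3B+1$, and claimants of the dates $c+y$ from left to right. Only $-12B$ and $3B$ are never claimed.

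Suppose that a schedule has $C_k\le4t_k$ for all $k$. At level $r$ of the first ladder we have $t_k\le r$, so Lemma 9 applies. From then on the first route, when its position is $p$, has length at least

$$12B-N+|p-3B|. \tag{7}$$

At level $r$ of the second ladder we have $t_k\le3B+r$, since the first traveller can be sent to $3B$. By Lemma 5 and (7), the second route has length at most $4r+N$. So Lemma 9 applies again. From then on the second route, when its position is $p$, has length at least

$$\tfrac{10}{3}B-1+|p-3B|. \tag{8}$$

The constant terms in (7) and (8) add up to more than $15B+4$.

For $4B\le y\le10B$, let **moment** $y$ be the stage at which $3B+1$ and the slots $c+y'$ with $4B\le y'<y$ have just been claimed. At that moment

$$t_k\le3B+y+1. \tag{9}$$

For $y<10B$ this follows by sending the travellers to $3B$ and $c+y$. For $y=10B$, send the first to $-12B$ and the second to $3B$.

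At the last moment the two positions are distinct and unclaimed, so one of them is $-12B$. Let $y$ be the first moment at which some position is $-12B$.

If $y=4B$, then (7) and (8) give $C_k>30B+4$. But (9) gives $4t_k\le28B+4$, a contradiction.

If $y>4B$, the previous position of that traveller was the slot just claimed, namely $c+y-1=4B+y$. Apply (7) and (8) at the previous moment, and add the move to $-12B$. This gives

$$C_k>(15B+4)+(B+y)+(16B+y)=32B+2y+4.$$

By (9), $4t_k\le12B+4y+4$. Hence $y>10B$, again a contradiction.

By Proposition 1, there is no meaningful 4-approximation. Only finitely many schedules satisfy $C_n\le5t_n$, so there is also no meaningful $(4+\epsilon)$-approximation for some $\epsilon>0$. The upper bound is Corollary 8. ∎

Finally, we determine which shapes of a symmetric penalty allow any constant at all.

**Proposition 11** *Let $\varphi$ be nondecreasing on the nonnegative integers, with $\varphi(0)=0<\varphi(1)$. Consider scheduling with penalty $\sum_i w_i\,\varphi(|x_i-a_i|)$. There is a constant $\alpha$ such that every instance has a meaningful $\alpha$-approximation if and only if*

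$$D=\sup_{j,m\ge1}\frac{\varphi(jm)}{j\,\varphi(m)}<\infty.$$

*The infimum of such constants lies between $D$ and $2(3+2\sqrt2)D$.*

**Proof:** Proposition 1 holds for arbitrary nonnegative costs. Give the highest priorities to items desiring the dates $a$ with $|a|<jm$, one item for each date, and add a last item desiring 0. A meaningful $\alpha$-approximation gives the earlier items their dates, so the last one costs at least $\varphi(jm)$. Instead, we could give it date 0 and delay the items at $0,m,\ldots,(j-1)m$ by $m$ days each. Hence $t_n\le j\varphi(m)$, and $\alpha\ge D$.

Conversely, let $D<\infty$, and note that $D\ge1$. Let $d$ be the shortest path metric on the integers when a step of length $s$ costs $\varphi(s)$. For $1\le s\le l$,

$$\varphi(l)\le D\lceil l/s\rceil\varphi(s)\le2D\,(l/s)\,\varphi(s).$$

A path between dates $l$ apart either has a step longer than $l$, or has steps of length at most $l$ whose lengths add up to at least $l$. In both cases it costs at least $\varphi(l)/(2D)$. Therefore

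$$d(x,y)\le\varphi(|x-y|)\le2D\,d(x,y).$$

Now apply Theorem 4 to $d$, using as slots the dates within $n$ days of the range of the desirable values. ∎

In particular, the penalty $|x_i-a_i|^p$, with $p>0$, allows a constant factor exactly when $p\le1$.

# 5 Closing Remarks

The link between ordinal scales and greedy solutions in [9] depends on asking for exact optimality. For metric assignment problems, a ranking of the priorities is enough to choose a solution within a fixed factor of optimal for all priorities consistent with it. Such a solution may have to be far from greedy. The Block Algorithm treats a whole group of items together, and it may deny an important item its nearest slot for the sake of less important ones.

The main question left open is the exact value of $\alpha_1$. Theorem 10 shows that the line is harder than every ultrametric space, although we made no attempt to estimate the gap. The instances in Theorem 6 use many different directions from one point, and the line has only two. We therefore expect that $\alpha_1<3+2\sqrt2$, but we have not proved it. The best constants for lotteries on the line, and for Euclidean spaces, are also left open.
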